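# Tight Diameter Bounds for Partial Order Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Any partial order over the pairwise distances of $n$ objects can be realized in Euclidean space with unit margins between squared distances, and with squared diameter $O(n^3)$. We determine how far this bound can be lowered when the dimension of the embedding is unrestricted.

The worst case is $(1+o(1))\,n^3/(4\sqrt3)$. Order $n^3$ is still necessary for the noiseless triplet comparisons of some point sets in the plane. For points on a line, the worst case is $\Theta(n^{5/2})$. If those points have spread at most $\Phi$, where $\Phi\ge n^3$, it is $\Theta(n^2\min\{\sqrt n,\log\Phi\})$.

## 1. Introduction

Convex methods for embedding from comparisons share a common design. Each comparison becomes a margin between two squared distances, the dimension is left free, and the size of the solution is capped or penalized. The cap must be large enough for the constraints to be satisfiable. McFee and Lanckriet (2009, Lemma 2.1) supply such a cap: a constraint graph $\mathcal C$ on $n$ objects can always be satisfied with squared diameter at most

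$$(4n+1)(\operatorname{diam}(\mathcal C)+1),\tag{1}$$

where $\operatorname{diam}(\mathcal C)$ is the largest total margin along a chain of constraints.

The factor $\operatorname{diam}(\mathcal C)$ is clearly needed. The factor $n$ pays for turning an arbitrary table of dissimilarities into a Euclidean one, so one might expect it to disappear when the comparisons come from actual points in low dimension. For a complete ranking of the pairs with unit margins, the question is where the truth lies between $n^2$ and $n^3$.

Table 1 gives the answer. Our first main result is that planar data can require the entire factor $n$. Such data can be worse than pure noise, since a random ranking needs a factor of only $O(\sqrt n)$. Our second is that, for complete rankings of points on a line, the right factor is $\sqrt n$. We also find the sharp leading constant for arbitrary rankings.

*Table 1.* Worst-case squared diameter with unit margins, in unrestricted embedding dimension. Each row holds both for all comparisons and for triplet comparisons alone. Bound (1) gives $(2+o(1))n^3$ for all comparisons in every row.

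| Source of the comparisons | Squared diameter | Reference |
|---|---|---|
| Any ranking of the pairs | $(1+o(1))\,n^3/(4\sqrt3)$ | Theorem 2.3 |
| Points in the plane | $\Theta(n^3)$ | Theorem 3.2 |
| Points on a line | $\Theta(n^{5/2})$ | Corollary 4.4 |
| Points on a line with spread at most $\Phi$, for $\Phi\ge n^3$ | $\Theta(n^2\min\{\sqrt n,\log\Phi\})$ | Corollary 4.4 |

Section 2 treats arbitrary constraints, Section 3 the plane, and Section 4 the line. Section 5 extends the lower bounds to trace penalties and slack variables.

### 1.1. Related work

Bound (1) is obtained by adding a constant to all squared distances (Lingoes, 1971; Roth et al., 2003). Agarwal et al. (2007) control the size of the embedding through its trace, and the prediction bounds of Jain et al. (2016) depend on norm bounds of the same kind. Much of the theory concerns dimension instead of size (Chatziafratis & Indyk, 2023; Arvanitakis et al., 2026). Ho (2026) studies the diameter of sets whose unsquared distances differ by at least one, with no prescribed order.

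The closest lower bound is due to Bilu and Linial (2005, Theorem 3). They show that a dense regular graph with bounded second eigenvalue can have its edges separated from its non-edges only by a relative margin $O(1/n)$. Thus the factor $n$ in (1) is necessary for some constraint sets, and our Proposition 2.1 only fixes its constant. However, they also show that these examples need dimension $\Omega(n)$, so the examples say nothing about low-dimensional data.

Bhattacharjee and Dasgupta (2020) ask, for embeddings of directed graphs, whether low dimension implies a good margin. For sign matrices, Hatami et al. (2020) show that dimension three is compatible with a polynomially small margin. We answer the corresponding question for distance rankings, with matching bounds in every dimension. We know of no earlier lower bound beyond the trivial $\Omega(n^2)$ for rankings of points in a fixed dimension, when the embedding dimension is free.

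Our upper bound for the line uses three familiar devices. These are the recursive splitting of a triangular matrix (Kwapień & Pełczyński, 1970), random grids as feature maps (Rahimi & Recht, 2007), and the fact that $q$ points have only $O(q)$ distance scales (Callahan & Kosaraju, 1995).

### 1.2. Preliminaries

Let $\mathcal X$ be a set of $n\ge3$ objects, and let $N=\binom n2$. A *constraint graph* $\mathcal C$ is a DAG on the unordered pairs of distinct objects, with a non-negative margin on each edge. The weight of its heaviest path is $\operatorname{diam}(\mathcal C)$.

For a map $g$ from $\mathcal X$ into a Euclidean space, we write
$$d(x,y)=\|g(x)-g(y)\|^2,\qquad B=\max_{x,y} d(x,y).$$
The map *satisfies* $\mathcal C$ if $d(e)+w\le d(f)$ for every edge $e\to f$ of margin $w$. Let $\rho(\mathcal C)$ be the least $B$ over all satisfying maps, in any dimension.

A *ranking* $\pi$ is a total order on the pairs. Let $\mathcal A(\pi)$ consist of all its comparisons, and let $\mathcal T(\pi)$ consist of its *triplet* comparisons, those between pairs that share an object. Both have unit margins, so $\rho(\mathcal T(\pi))\le\rho(\mathcal A(\pi))$.

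For a finite point set $\mathcal X$, the strict inequalities between the lengths $|x-y|$ define $\mathcal A(\mathcal X)$ and $\mathcal T(\mathcal X)$ in the same way. The set is *generic* if its lengths are distinct. Its *spread* is the ratio of the largest length to the smallest. Adding points, or perturbing them slightly, preserves all existing comparisons. A lower bound for a set of at most $n$ points therefore also holds for a generic set of exactly $n$ points.

We use the criterion of Schoenberg (1935): a symmetric matrix $\Delta$ with zero diagonal is a matrix of squared Euclidean distances if and only if $u^{\mathsf T}\Delta u\le0$ for all $u\perp\mathbf 1$.

For $P,Q\subseteq\mathcal X$, let $\mu_P$ be the centroid of $g(P)$, and let $\delta(P,Q)$ be the average of $d$ over $P\times Q$. Expanding the squares gives

$$\|\mu_P-\mu_Q\|^2=\delta(P,Q)-\tfrac12\delta(P,P)-\tfrac12\delta(Q,Q).\tag{2}$$

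For four sets, the alternating sum below equals $-2\langle\mu_P-\mu_{P'},\mu_Q-\mu_{Q'}\rangle$, so

$$\big|\delta(P,Q)+\delta(P',Q')-\delta(P,Q')-\delta(P',Q)\big|\le\|\mu_P-\mu_{P'}\|^2+\|\mu_Q-\mu_{Q'}\|^2.\tag{3}$$

## 2. Arbitrary constraints

### 2.1. Weighted margins

We begin with the exact form of (1). Let $\kappa_n=2\lfloor n^2/4\rfloor/n$, which equals $n/2$ for even $n$.

**Proposition 2.1.** *Every constraint graph on $n$ objects has $\rho(\mathcal C)\le\kappa_n\operatorname{diam}(\mathcal C)$. Equality holds for some $\mathcal C$ with $\operatorname{diam}(\mathcal C)=1$.*

*Proof.* Put $D=\operatorname{diam}(\mathcal C)$. Let $M_{ij}\in[0,D]$ be the weight of the heaviest path starting at $\{i,j\}$, and let $M_{ii}=0$. Suppose that $u\perp\mathbf 1$ has $p\ge1$ positive entries, with sum $\sigma$, and $q$ negative entries. Then $\|u\|^2\ge\sigma^2(1/p+1/q)\ge2\sigma^2/\kappa_n$. The positive products $u_iu_j$ sum to $2\sigma^2$ and the negative ones to $-2\sigma^2$. Hence

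$$|u^{\mathsf T}Mu|\le\kappa_nD\|u\|^2.\tag{4}$$

For any $b\ge\kappa_nD$, the values $d(i,j)=b-M_{ij}$, $i\ne j$, therefore pass Schoenberg's criterion. They also satisfy $\mathcal C$.

For equality, split the objects into sets $P,Q$ of sizes $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. Place every crossing pair before every internal pair, with margin one. If $y$ is the least value of $d$ on an internal pair, then (2) gives
$$0\le(y-1)-\tfrac y2(1-1/p)-\tfrac y2(1-1/q)=y/\kappa_n-1.\qquad\square$$

The same calculation solves Algorithm 2 of McFee and Lanckriet (2009). That program maximizes $\sum d(i,j)$ over centered embeddings that satisfy $\mathcal C$, with every $d(i,j)$ at most the value $b$ in (1).

**Corollary 2.2.** *For every $\mathcal C$, the unique optimum of this program is $d(i,j)=b-M_{ij}$, $i\neq j$. Its Gram matrix has rank $n-1$, and all non-zero eigenvalues lie in $[7b/16,\,9b/16]$.*

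*Proof.* Following the heaviest path from $\{i,j\}$ shows that every feasible solution has $d(i,j)\le b-M_{ij}$. These bounds are attained simultaneously, because $b\ge8\kappa_nD$. On $u\perp\mathbf 1$, the Gram matrix has quadratic form $(b\|u\|^2+u^{\mathsf T}Mu)/2$, and (4) applies. $\square$

So with the stated cap, that program returns a nearly regular simplex on every input.

### 2.2. Unit margins

Given a ranking $\pi$, let $r_e\in\{1,\dots,N\}$ be the position of the pair $e$. Let $R$ be the symmetric matrix with zero diagonal and off-diagonal entries $r_{ij}-(N+1)/2$. By Schoenberg's criterion, the values $d(i,j)=R_{ij}+\|R\|$ are Euclidean, where $\|R\|$ is the spectral norm. Thus

$$\rho(\mathcal A(\pi))\le\|R\|+N/2.\tag{5}$$

A uniformly random ranking can be generated by sorting independent uniform variables $\xi_e\in[0,1]$. With probability tending to one, Hoeffding's inequality gives $r_e=N\xi_e+O(n\sqrt{\log n})$ for all $e$. Likewise, the matrix with off-diagonal entries $\xi_{ij}-1/2$ has norm $O(\sqrt n)$ (Füredi & Komlós, 1981). Almost every ranking therefore has $\rho(\mathcal A(\pi))=O(n^{5/2})$.

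In the worst case, $R$ is close to a matrix of rank one. This is possible because a uniform variable is a product of two independent, identically distributed factors.

**Theorem 2.3.** *Over all rankings on $n$ objects, the maxima of $\rho(\mathcal T(\pi))$ and of $\rho(\mathcal A(\pi))$ are both $(1+o(1))\,n^3/(4\sqrt3)$.*

*Proof.* The upper bound follows from (5) and $\|R\|^2\le\|R\|_F^2=N(N^2-1)/6\le n^6/48$.

For the lower bound, it suffices to construct a ranking on $n+O(\sqrt n)$ objects. Fix $u\in[-2,2]^n$ with $u\perp\mathbf 1$. For $e=\{i,j\}$ put $z_e=u_iu_j$. These numbers have mean $\bar z=-\|u\|^2/(2N)$. Sort the pairs by increasing $z_e$, and let $r_e$ be their positions. Then
$$G:=\sum_{\{e,f\}}|z_e-z_f|=2\sum_e(z_e-\bar z)\,r_e .$$

We rearrange this list so that neighbors share an object. Let $K=\lceil\sqrt n\rceil$. Cut the list into at most $K+1$ consecutive blocks of size at most $\lceil N/K\rceil$, so that $z_e-\bar z$ does not take both signs within a block. Give each block three new objects. Within a block, for $i=1,\dots,n$ in turn, list its pairs $\{i,j\}$ with $j>i$, followed by $\{i,c\}$ and $\{c,i+1\}$, reading $n+1$ as $1$. Here $c$ is the block's first new object for odd $i<n$, its second for even $i<n$, and its third for $i=n$. No pair is repeated, and consecutive pairs share an object, including across blocks. Append all unlisted pairs to obtain a ranking $\pi$.

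Let $r'_e$ be the new position of $e$ among the original $N$ pairs, so $|r'_e-r_e|\le\lceil N/K\rceil$. If $g$ satisfies $\mathcal T(\pi)$, then $d(e)-r'_e$ is non-decreasing along the new list. The coefficients $z_e-\bar z$ sum to zero, and all negative ones precede all positive ones. Hence $\sum_e(z_e-\bar z)(d(e)-r'_e)\ge0$. Schoenberg's criterion now gives
$$0\ge\sum_ez_e\,d(e)\ge\sum_e(z_e-\bar z)\,r'_e-\tfrac12B\|u\|^2 .$$
Replacing $r'$ by $r$ changes the sum by $O(N^2/K)$, so

$$\rho(\mathcal T(\pi))\,\|u\|^2\ge G-O(n^{7/2}).\tag{6}$$

It remains to choose $u$. Let $v_i=\pm e^{-\gamma_i^2/2}$, with independent fair signs and independent standard Gaussians $\gamma_i$. Then $\mathbb Ev_i^2=1/\sqrt3$. For $i\ne j$, the variable $(\gamma_i^2+\gamma_j^2)/2$ is exponential with mean one, so $v_iv_j$ is uniform on $[-1,1]$.

Put $u=v-\bar v\mathbf 1$, where $\bar v$ is the mean of the $v_i$. We have $|u_iu_j-v_iv_j|\le3|\bar v|$ and $\mathbb E|\bar v|\le n^{-1/2}$. For disjoint pairs $e,f$, it follows that $\mathbb E|z_e-z_f|=2/3+o(1)$. Therefore $\mathbb EG\ge(1-o(1))n^4/12$, while $\mathbb E\|u\|^2\le n/\sqrt3$. Replace $\rho(\mathcal T(\pi))$ in (6) by its maximum over rankings on at most $n+3(K+1)$ objects, and take expectations. That maximum is at least $(1-o(1))\sqrt3\,n^3/12$. $\square$

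Every unit-margin constraint graph extends to a ranking, so the upper bound covers all of them.

## 3. Points in the plane

We now require the comparisons to be true of a planar point set. The construction has four classes of points. The ordering of short pairs makes the right side of (3) small, and the ordering of long pairs makes the left side large.

### 3.1. Long chains of triplets

A linear number of points can force a quadratic gap between two pairs, however close their true lengths are.

**Lemma 3.1.** *Let $0<L<L'$, let $m\ge2$ be even, and put $\eta=(L'-L)/(2m^2)$. The set*
$$Z=\{j\eta:0\le j<m\}\cup\{(-1)^i(L+2mi\eta):0\le i\le m\}\subset\mathbb R$$
*contains $0$, $L$ and $L'$. Every map satisfying $\mathcal T(Z)$ has $d(0,L')\ge d(0,L)+m^2$.*

*Proof.* Write $p_i=(-1)^i(L+2mi\eta)$. Start with the pair $\{0,L\}$. For $i=1,\dots,m$, list the $m$ pairs $\{j\eta,p_i\}$, with $j$ increasing for odd $i$ and decreasing for even $i$. Within round $i$ the lengths increase, and they stay within $(m-1)\eta$ of $L+2mi\eta$. So they increase along the whole list. Consecutive pairs share a point, and the list reaches $\{0,L'\}$ after $m^2$ steps. $\square$

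### 3.2. A cubic lower bound

**Theorem 3.2.** *For every even $m\ge2$, there is a set $\mathcal X\subset\mathbb R^2$ of at most $9m$ points with $\rho(\mathcal T(\mathcal X))\ge m^3/5$. Consequently, over generic planar sets of $n$ points, the maxima of $\rho(\mathcal T(\mathcal X))$ and $\rho(\mathcal A(\mathcal X))$ are both $\Theta(n^3)$.*

*Proof.* Let $H=72m^4$. For $1\le i\le2m$, put
$$a_i=(3mi,\,-\alpha_i),\qquad b_i=(3mi,\,H+\beta_i),$$
where $(\alpha_i,\beta_i)=(0,0)$ for odd $i$ and $(\alpha_i,\beta_i)=(1,i)$ for even $i$. These points have two properties.

1. For fixed $i$, the lengths $|a_i-a_j|$ and $|b_i-b_j|$ increase strictly with $j>i$. Indeed, each step adds at least $27m^2$ to the squared horizontal difference, and the squared vertical difference is at most $4m^2$.
2. The length $|a_i-b_j|$ differs from $H+\alpha_i+\beta_j$ by less than $(6m^2)^2/(2H)=1/4$.

Perturb the points to be generic while keeping both properties. Let $P$ and $P'$ consist of the $a_i$ with odd and even index, respectively. Define $Q$ and $Q'$ from the $b_i$ in the same way.

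*Links.* Suppose that pairs $\{a,b\}$ and $\{a',b'\}$ have lengths $L<L'$, and that $0<|b-b'|<2L$. Take a point at distance $(L+L')/2$ from both $b$ and $b'$, and move it slightly in the direction of $b-b'$. The resulting point $c$ has $L<|b-c|<|c-b'|<L'$. Once $c$ is added, three triplet comparisons force $d(a,b)\le d(a',b')$. We say that $c$ *links* the first pair to the second.

Place a copy of the set from Lemma 3.1, with $L=H+1/3$ and $L'=H+2/3$, on a line with its origin at $o=(0,H)$. Let $s,s'$ be the copies of $L,L'$. Add the following links, which exist by property 2. The roles of $b,b'$ are played by $o$ and the points $b_j$.

- For odd $j$, link the longest pair in $P\times\{b_j\}$ to $\{s,o\}$, and link $\{s',o\}$ to the shortest pair in $P'\times\{b_j\}$.
- For even $j<2m$, link the longest pair in $P'\times\{b_j\}$ to the shortest pair in $P\times\{b_{j+2}\}$.

The resulting set $\mathcal X$ has at most $4m+(2m+1)+2m+(m-1)=9m$ points. Let $g$ satisfy $\mathcal T(\mathcal X)$.

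*Short pairs.* An alternating sum of a monotone sequence in $[0,B]$ has absolute value at most $B$. By property 1,
$$m^2\|\mu_P-\mu_{P'}\|^2=\Big\|\sum_i(-1)^ig(a_i)\Big\|^2=-\sum_i\sum_{j>i}(-1)^{i+j}d(a_i,a_j)\le2mB.$$
The same bound holds for $Q,Q'$. So the right side of (3) is at most $4B/m$.

*Long pairs.* The links for odd $j$, together with Lemma 3.1, give
$$\delta(P',Q)-\delta(P,Q)\ge m^2.$$
The links for even $j$ give $\delta(P',\{b_j\})\le\delta(P,\{b_{j+2}\})$. By telescoping,
$$\delta(P',Q')-\delta(P,Q')\le\frac{\delta(P',\{b_{2m}\})-\delta(P,\{b_2\})}{m}\le\frac Bm.$$

Now (3) yields $m^2-B/m\le4B/m$, that is, $B\ge m^3/5$. The last claim follows by taking $m=2\lfloor n/18\rfloor$ and using Theorem 2.3 for the upper bound. $\square$

If all comparisons are available, the $4m$ points $a_i,b_i$ suffice. The $m^2$ pairs of $P\times Q$ all precede the $m^2$ pairs of $P'\times Q$, which gives the gap of $m^2$ directly, and no links are needed. This set has spread $O(m^3)$. So in the plane, polynomial spread does not lower the exponent for complete rankings.

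## 4. Points on the line

A ranking is a sum of threshold functions of the true length. A constant shift makes each threshold Euclidean at cost $O(n)$. On the line we can do better, by combining a smaller shift with triangular kernels at bandwidths chosen from the data.

### 4.1. A single threshold

For a set of $n$ points with spread $\Phi$, put
$$\Lambda=\min\{68\sqrt n,\ 8\log_2\Phi+61\}.$$

**Lemma 4.1.** *Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R$. Let $\tau>0$ be smaller than the largest length in $\mathcal X$, and different from every length. There is a non-decreasing function $h$ with $h(0)=0$ such that*
$$f_\tau(t)=\mathbb 1[t>\tau]+h(t)$$
*is at most $\Lambda$, and the values $f_\tau(|x_i-x_k|)$ are squared Euclidean distances.*

*Proof.* The set $Y=\mathcal X\cup(\mathcal X+\tau)$ has $2n$ points. Fix a positive integer $S\le2n$, and mark every $S$-th point of $Y$ from left to right. There are $q=\lfloor2n/S\rfloor$ marks. An interval with at most one mark contains fewer than $2S$ points of $Y$.

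*Bandwidths.* Let $J$ be the set of integers $j$ such that some two marks have distance in $[2^j,2^{j+1})$. For $j\in J$, those gaps between consecutive marks that are shorter than $2^{j+1}$ have total length at least $2^j$. Summing over the $q-1$ gaps $\gamma$,

$$|J|\le\sum_\gamma\ \sum_{j:\,2^{j+1}>\gamma}\frac{\gamma}{2^j}\le4(q-1).\tag{7}$$

Define
$$h(t)=8\sum_{j\in J}\min\{t/2^j,1\}+18S\cdot\mathbb 1[t>0].$$

*The quadratic form.* Fix $u\perp\mathbf 1$. For an interval $I$, put
$$U(I)=\sum_{x_k\in I}u_k,\qquad V(I)=\sum_{x_i+\tau\in I}u_i,\qquad F(I)=\sum_{\substack{x_k\in I,\ x_i+\tau\in I\\ x_k<x_i+\tau}}u_iu_k .$$
Let $K_j$ be the matrix with entries $\max\{1-|x_i-x_k|/2^j,\,0\}$. Since $\sum_i u_i=0$,
$$\sum_{i,k}u_iu_k\,f_\tau(|x_i-x_k|)=-2F(\mathbb R)-8\sum_{j\in J}u^{\mathsf T}K_ju-18S\|u\|^2 .$$
By Schoenberg's criterion, it suffices to show that

$$|F(\mathbb R)|\le4\sum_{j\in J}u^{\mathsf T}K_ju+9S\|u\|^2.\tag{8}$$

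*A partition tree.* Fix a shift $\theta$. The *cells of level $j$* are the intervals $\theta+2^j[a,a+1)$ with $a\in\mathbb Z$. We build a tree of intervals with root $\mathbb R$, in which every other internal node is a cell with level in $J$.

A node with at most one mark is a leaf. For any other node $I$, the distance between its first and last marks lies in $[2^j,2^{j+1})$ for some $j\in J$. If $I$ is a cell, then $j$ is smaller than its level. The marks of $I$ are thus covered by at most three consecutive cells of level $j$, all contained in $I$. The children of $I$ are these cells and the unmarked intervals remaining on either side. Levels decrease, so the tree is finite and no cell occurs twice.

If $I$ has children $I_1,\dots,I_p$ from left to right, then
$$F(I)=\sum_aF(I_a)+\sum_{a<b}U(I_a)V(I_b).$$
As $p\le5$, the last sum has absolute value at most $2\sum_a\big(U(I_a)^2+V(I_a)^2\big)$.

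For a leaf $I$, let $w(I)=\sum_{x_k\in I}u_k^2+\sum_{x_i+\tau\in I}u_i^2$. This sum has fewer than $2S$ terms, so Cauchy–Schwarz gives
$$U(I)^2+V(I)^2\le2S\,w(I),\qquad|F(I)|\le S\,w(I)/2 .$$
The leaves partition $\mathbb R$, so their weights sum to $2\|u\|^2$. Summing over the tree, we obtain
$$|F(\mathbb R)|\le2\sum_{j\in J}\ \sum_{I\text{ of level }j}\big(U(I)^2+V(I)^2\big)+9S\|u\|^2 .$$

If $J$ is empty, this is (8). Otherwise, choose $\theta$ uniformly in $[0,2^{\max J})$. Two points at distance $t$ share a cell of level $j\in J$ with probability $\max\{1-t/2^j,0\}$. At level $j$, both $\sum_IU(I)^2$ and $\sum_IV(I)^2$ therefore have expectation $u^{\mathsf T}K_ju$. The set $J$ does not depend on $\theta$, so averaging proves (8).

*Size.* We have $f_\tau\le1+8|J|+18S$. For $S=\lceil2\sqrt n\rceil$, this is at most $68\sqrt n$ by (7).

Alternatively, take $S=2$, and let $\lambda$ be the smallest length in $\mathcal X$. Two marks span at least three points of $Y$, and two of these come from the same copy of $\mathcal X$. So all distances between marks lie in $[\lambda,2\Phi\lambda]$. Then $|J|\le\log_2\Phi+3$ and $f_\tau\le8\log_2\Phi+61$. We use the better of the two choices. $\square$

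### 4.2. An upper bound for rankings

**Theorem 4.2.** *Let $\mathcal X\subset\mathbb R$ be generic, and let $\mathcal C$ consist of all its comparisons, with arbitrary non-negative margins. Then $\rho(\mathcal C)\le\Lambda\operatorname{diam}(\mathcal C)$. In particular, $\rho(\mathcal A(\mathcal X))\le\Lambda N\le34\,n^{5/2}$.*

*Proof.* List the pairs $e_1,\dots,e_N$ by increasing length. Let $w_r$ be the weight of the heaviest path ending at $e_r$. Since each $e_r\to e_{r+1}$ is an edge, $0=w_1\le\dots\le w_N=\operatorname{diam}(\mathcal C)$. Choose $\tau_r$ strictly between the lengths of $e_r$ and $e_{r+1}$, and set
$$d(x,y)=\sum_{r<N}(w_{r+1}-w_r)\,f_{\tau_r}(|x-y|).$$
By Lemma 4.1, these are squared Euclidean distances, and they are at most $\Lambda w_N$. For $r<s$ we have $d(e_s)-d(e_r)\ge w_s-w_r$, which is at least the margin on $e_r\to e_s$. $\square$

The assumption that $\mathcal C$ is a total order cannot be dropped. Take the points $1,\dots,n$ with $n$ even. Require only that each pair of length $2t-1$ precede each pair of length $2t$, with unit margin, so that $\operatorname{diam}(\mathcal C)=1$. Let $\bar d_t$ be the average of $d$ over pairs of length $t$, with $\bar d_n=0$. Schoenberg's criterion with $u_i=(-1)^i$ gives
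$$0\ge\sum_{t=1}^{n/2}\big[(n-2t)(\bar d_{2t}-\bar d_{2t-1})-\bar d_{2t-1}\big]\ge\frac n2\Big(\frac n2-1-B\Big),$$
and hence $B\ge n/2-1$.

### 4.3. A matching lower bound

We apply (3) at $k$ different scales, with $k$ points in each class. A single gap from Lemma 3.1 contributes to all $k$ inequalities, while the other terms sum to $O(B)$.

**Theorem 4.3.** *For every integer $k\ge2$ and every even $m\ge2$, there is a set $\mathcal X$ of at most $2m+3200k^2$ integers, each of absolute value $O(k^2m^2\,256^k)$, with $\rho(\mathcal T(\mathcal X))\ge km^2/11$.*

*Proof.* We use two consequences of triplet comparisons on the line.

- *Containment.* If $y\le x<x'\le y'$ are points of $\mathcal X$, then $d(x,x')\le d(x,y')\le d(y,y')$.
- *Walks.* Along a walk in $\mathcal X$ with strictly increasing step lengths, the values of $d$ on the steps increase.

Put $\ell_t=512km^2\cdot16^t$, $\sigma_t=\ell_t/(2k)$ and $H=\ell_{2k+1}$. The set $\mathcal X$ is the union of the following four families, which may overlap.

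*Classes.* For $k<t\le2k$, include
$$P_t=\{0,\sigma_t,\dots,(k-1)\sigma_t\},\quad P'_t=2\ell_t+P_t,\quad Q_t=H+\ell_t+P_t,\quad Q'_t=H+3\ell_t+P_t .$$
Since $P_t\subset[0,\ell_t/2)$, the pairs in $P_t\times Q_t$ and $P'_t\times Q'_t$ are longer than $H+\ell_t/2$. The pairs in $P'_t\times Q_t$ are shorter than $H-\ell_t/2$.

*Rulers.* For $o\in\{0,H\}$ and $0\le j\le2k+1$, include the points $o+i\ell_j+\binom i2$ for $0\le i\le512k$. The gaps in this ruler start at $\ell_j$, increase strictly, and stay below $2\ell_j$.

*Reference points.* Include $H+4\ell_t$ for $k\le t\le2k$. Also include the set from Lemma 3.1 with $L=H$ and $L'=H+2m^2$.

*Links.* For $k<t\le2k$, we make three links. Two go from $\{0,H+4\ell_{t-1}\}$ to the shortest pairs of $P_t\times Q_t$ and of $P'_t\times Q'_t$. The third goes from the longest pair of $P'_t\times Q_t$ to $\{0,H\}$.

In each case, the two lengths $L,L'$ satisfy $L'-L>\ell_t/4$. The two left endpoints $a,a'$ differ by a positive multiple of $\sigma_t$ that is smaller than $3\ell_t$. So $s=|a-a'|/16$ is an integer with $16\le s<3\ell_t/16$. Starting at $a$, take steps of lengths $L+1,\dots,L+16$ in the direction of $a-a'$. Then take steps of lengths $L+s+1,\dots,L+s+16$ in the opposite direction. This walk ends at $a'$, and its step lengths increase strictly within $(L,L')$. Include its 31 intermediate points. The value of $d$ on the first pair is then at most its value on the second.

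The number of points is at most
$$4k^2+2(2k+2)(512k+1)+(k+1)+(2m+1)+93k\le2m+3200k^2 .$$
All are integers of absolute value $O(kH)=O(k^2m^2\,256^k)$. Let $g$ satisfy $\mathcal T(\mathcal X)$.

*Short pairs.* Put $y_j=d(0,\ell_j)$ for $0\le j\le2k+1$. By containment, this sequence is non-decreasing, and $\delta(P_t,P'_t)\le y_{t+1}$.

Let $x<x'$ both lie in $P_t$, or both in $P'_t$. Let $j$ be the largest index with $4\ell_j\le x'-x$. It exists because $4\ell_0\le\sigma_t$. Maximality gives $64\ell_j>x'-x\ge\sigma_t$, so $512k\ell_j>4\ell_t$, and ruler $j$ extends across $[x,x']$. Its gaps are shorter than $2\ell_j$, so $[x,x']$ contains one of them. By walks and containment, $d(x,x')\ge y_j$. Therefore
$$y_{t+1}-d(x,x')\le\sum_{i=0}^{t}(y_{i+1}-y_i)\,\mathbb 1[x'-x<64\ell_i].$$

Among the $k^2$ ordered pairs of a class, the fraction with $0<|x-x'|<64\ell_i$ is at most $128\ell_i/(k\sigma_t)=16^{i-t+2}$. The fraction with $x=x'$ is $1/k$. By (2),
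$$\|\mu_{P_t}-\mu_{P'_t}\|^2\le\frac Bk+\sum_{i=0}^{t}\min\{1,16^{i-t+2}\}\,(y_{i+1}-y_i).$$
For each $i$, the coefficients sum over $t\ge i$ to less than $4$. The same argument applies to $Q_t,Q'_t$, using the rulers based at $H$. Hence

$$\sum_{t=k+1}^{2k}\Big(\|\mu_{P_t}-\mu_{P'_t}\|^2+\|\mu_{Q_t}-\mu_{Q'_t}\|^2\Big)\le10B.\tag{9}$$

*Long pairs.* Put $z_t=d(0,H+4\ell_t)$ for $k\le t\le2k$. Lemma 3.1 and containment give $z_t\ge d(0,H)+m^2$. The links and containment then give, for $k<t\le 2k$,
$$\delta(P_t,Q_t)\ge z_{t-1},\qquad\delta(P'_t,Q'_t)\ge z_{t-1},$$
$$\delta(P_t,Q'_t)\le z_t,\qquad\delta(P'_t,Q_t)\le d(0,H)\le z_{t-1}-m^2 .$$
At scale $t$, the left side of (3) is thus at least $m^2-(z_t-z_{t-1})$. Summing over $t$ and using (9), we obtain $km^2-B\le10B$. $\square$

**Corollary 4.4.** *Let $n$ be sufficiently large, and let $\Phi\ge n^3$. Over generic sets of $n$ points on the line with spread at most $\Phi$, the maxima of $\rho(\mathcal T(\mathcal X))$ and $\rho(\mathcal A(\mathcal X))$ are both $\Theta(n^2\min\{\sqrt n,\log\Phi\})$. With no bound on the spread, both are $\Theta(n^{5/2})$.*

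*Proof.* Theorem 4.2 gives the upper bounds. For the lower bounds, apply Theorem 4.3 with $m=2\lfloor n/8\rfloor$ and $k=\lfloor c\min\{\sqrt n,\log\Phi\}\rfloor$. For a small absolute constant $c>0$, we have $3200k^2\le n/2$ and $k^2\,256^k\le\Phi^{1/4}$. Also $m^2\le\Phi^{2/3}$. Pad the set to $n$ points with unused integers from $\{1,\dots,n\}$, and perturb it to be generic. Its spread is $O(\Phi^{11/12})$, which is at most $\Phi$ for large $n$. $\square$

## 5. Trace penalties and slack

Some methods bound the trace of the centered Gram matrix instead of the diameter. This trace equals $\frac1n\sum_{\{x,y\}}d(x,y)$, and so it measures an average distance. The same obstruction applies.

**Corollary 5.1.** *The least trace of an embedding satisfying $\mathcal T(\mathcal X)$ has worst case $\Theta(n^4)$ over generic $n$-point sets in the plane, and $\Theta(n^{7/2})$ over those on the line.*

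*Proof.* The trace is at most $nB/2$, which gives the upper bounds. For the lower bounds, take an example $\mathcal X_0$ on $\lfloor n/2\rfloor$ points from Theorem 3.2 or Corollary 4.4. Add $\lceil n/2\rceil$ points $z$ whose distance from $\mathcal X_0$ exceeds its diameter.

Let $B_0\ge\rho(\mathcal T(\mathcal X_0))$ be the largest value of $d$ within $\mathcal X_0$. By the triangle inequality, each $x\in\mathcal X_0$ has some $x'\in\mathcal X_0$ with $d(x,x')\ge B_0/4$. A triplet comparison then gives $d(x,z)\ge B_0/4$ for every added point $z$. The trace is therefore $\Omega(nB_0)$. $\square$

The multi-kernel program of McFee and Lanckriet (2009) allows each margin to be reduced by a slack $\xi\ge0$. Its output is Euclidean for any choice of kernels, so the next bound applies to it.

**Corollary 5.2.** *If a map satisfies $\mathcal C$ with total slack $\Xi$, then $B+\kappa_n\Xi\ge\rho(\mathcal C)$.*

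*Proof.* Apply Proposition 2.1 to the same DAG, with the slacks as margins. This gives a second map with squared diameter at most $\kappa_n\Xi$. The concatenation of the two maps satisfies $\mathcal C$. $\square$

For example, take the complete ranking of a planar set from Theorem 3.2. Its transitive reduction has $N-1$ constraints and the same value of $\rho$. Under any cap of order $o(n^3)$, the average slack on these constraints stays above a positive constant, although every comparison is correct.

## 6. Conclusion

We have determined the worst-case diameter of unit-margin embeddings in unrestricted dimension: asymptotically for arbitrary rankings, and up to constants for points in each Euclidean dimension. The cubic bound given by a constant shift is already tight for planar triplets. On the line, a combination of triangular kernels lowers it by a factor of order $\sqrt n$, and no embedding can do better in the worst case.

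Two questions remain open. We have not found the leading constants for the line or the plane, and we have determined the dependence on spread only for the line.
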